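# Minimax Rates for Learning in Single-Step Revealing POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the leading-order minimax rates of reinforcement learning in single-step revealing POMDPs with many observations. With $S$ latent states, $O$ observations, $A$ actions and revealing constant $\alpha$, the PAC sample complexity was known to lie between $S\sqrt OA/(\alpha\epsilon)^2$ and $S^2OA/(\alpha\epsilon)^2$. We show that neither bound is tight. Up to logarithmic factors and powers of the horizon:

1. The minimax sample complexity is $SOA/(\alpha\epsilon)^2$. It is linear in $S$, as in fully observable MDPs.
2. For emissions with bounded densities, the minimax regret is $\sqrt{S^{3/2}OAT}/\alpha$. Regret minimization is therefore polynomially harder than PAC learning.

The bounds match when $A\le S^{1/3}$, $O$ is polynomially large, and $1/\epsilon$ or $T$ is polynomially large. Our algorithm explores by repeatedly halving a set of trajectories. It uses distribution testing to certify a maximum likelihood model on histories it has never visited.

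## 1 Introduction

An agent that cannot see the state of its environment may need exponentially many episodes to learn a good policy (Krishnamurthy et al., 2016). The *revealing condition* (Jin et al., 2020; Liu et al., 2022) removes this obstacle by requiring that different state distributions produce different observation distributions. Its single-step version is a basic tractable model of partially observable reinforcement learning (RL).

For tabular MDPs, the optimal dependence on the numbers of states and actions is known (Azar et al., 2017). For revealing POMDPs it is not. Chen, Wang, Xiong, Mei and Bai (2023) proved the first lower bounds in which all problem parameters multiply. In the single-step case they left a gap of $S\sqrt O$ for PAC learning and a gap of $\sqrt{SO^{3/2}}$ for regret, and they asked for the correct rates.

The upper bound is the harder side. Existing analyses multiply an exploration cost $SA/\alpha^2$ by an estimation cost $SO$, the number of emission parameters. A better rate needs an algorithm that does not pay for a whole model in each direction it explores.

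Our contributions are as follows (see Table 1).

- We prove that the PAC sample complexity is $SOA/(\alpha\epsilon)^2$ to leading order (Section 3). The upper bound needs only the revealing condition, and it also holds for reward-free learning.
- We prove a regret lower bound of order $\sqrt{S^{3/2}OAT}/\alpha$, and a matching upper bound for emissions with bounded densities (Section 4).
- We reduce exploration to $O(H\log(OA))$ on-policy estimation problems, where $H$ is the horizon. In each of them, the cost of fitting a model and the cost of extrapolating it *add* (Section 5).

| | PAC sample complexity | Regret |
|---|---|---|
| Previous upper bound | $S^2OA/(\alpha\epsilon)^2$ | $\sqrt{S^2O^2AT}/\alpha$ |
| Previous lower bound | $SO^{1/2}A/(\alpha\epsilon)^2$ | $\sqrt{SO^{1/2}AT}/\alpha$ |
| **Our upper bound** | $SOA/(\alpha\epsilon)^2$ (Theorem 3) | $\sqrt{S^{3/2}OAT}/\alpha$ (Theorem 6) |
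| **Our lower bound** | $SOA/(\alpha\epsilon)^2$ (Theorem 4) | $\sqrt{S^{3/2}OAT}/\alpha$ (Theorem 5) |

*Table 1: Leading terms for large $O$, without logarithms and powers of $H$. Our lower bounds are shown for $A\le S^{1/3}$. Theorem 6 assumes bounded emission densities, which the instances of Theorem 5 satisfy.*

### 1.1 Related work

**Revealing POMDPs.** Polynomial sample complexity has been obtained by spectral methods (Jin et al., 2020), optimistic maximum likelihood (Liu et al., 2022) and actor-critic methods (Uehara et al., 2022). The sharpest bounds we know for our setting are those of Chen, Bai and Mei (2022) and Chen et al. (2023). Our hard instances reuse the tree, the combination lock and the perturbed uniform emissions of the latter paper. For partially observable games, Arora (2026) obtains policy regret that is optimal in $T$ and an eluder dimension, up to other problem-dependent factors.

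**Distribution testing.** We rely on the fact that the norm of a discrepancy can be estimated from far fewer samples than the discrepancy itself (Paninski, 2008; Chan et al., 2014). Our lower bounds use a second-moment argument of the kind developed for spiked matrices (Banks et al., 2018).

**Other techniques.** Halving a set of unsolved tasks comes from collaborative PAC learning (Blum et al., 2017). Our exploration policy is a log-optimal portfolio in the sense of Bell and Cover (1980). Our features come from the energy increment argument used for multicalibration (Hébert-Johnson et al., 2018). Our trimming step is a form of outlier removal (Dunagan and Vempala, 2004).

## 2 Preliminaries

**POMDPs.** A POMDP has horizon $H\ge2$, states $[S]$, observations $[O]$ and actions $[A]$. At step $h$ it emits $o_h\sim\mathbb O_h(\cdot|s_h)$, receives $a_h$, and moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. The initial distribution is $\mathbb T_0$. The rewards $r_h(o_h,a_h)\ge0$ are known, and their sum $r(\tau)$ along any trajectory $\tau$ is at most one.

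For a history $x=\tau_h=(o_1,a_1,\dots,o_h,a_h)$, let $P(x)$ be the probability of its observations given its actions. Let $\pi(x)$ be the product of the probabilities that a policy $\pi$ gives to its actions, and put $P^\pi(x)=\pi(x)P(x)$.

We identify $\pi$ with the vector $(\pi(x))_x$. Policies then form a convex polytope, and the value $V(\pi)=\sum_\tau\pi(\tau)P(\tau)r(\tau)$ is linear. Inequalities between policies are coordinatewise. A policy has *full support* if all its coordinates are positive.

**Learning goals.** Let $V^\star=\max_\pi V(\pi)$. A PAC learner must output a policy with $V^\star-V(\pi)\le\epsilon$. The regret over $T$ episodes is $\mathbf{Regret}=\sum_{t\le T}(V^\star-V(\pi^{(t)}))$.

**Notation.** The symbols $\lesssim$ and $\widetilde{\mathcal O}$ hide factors polynomial in $H$ and in the logarithms of all parameters. These factors are explicit, so an algorithm may use them. The letters $c,C$ denote positive absolute constants.

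### 2.1 Revealing POMDPs

We use the definition of Chen et al. (2023).

**Definition 1.** For $\alpha\in(0,1]$, a POMDP is (single-step) *$\alpha$-revealing* if for every $h$ there is a matrix $\mathbb O_h^+$ with $\mathbb O_h^+\mathbb O_h\mathbb T_{h-1}=\mathbb T_{h-1}$ and $\|\mathbb O_h^+\|_{1\to1}\le1/\alpha$.

**Definition 2.** For $1\le\Gamma\le O$, a POMDP is *$\Gamma$-diffuse* if $\mathbb O_h(o|s)\le\Gamma/O$ for all $h,o,s$.

### 2.2 Known upper and lower bounds

The previous PAC upper bound in Table 1 is due to Chen, Bai and Mei (2022). The other three previous bounds are Theorem 4, Corollary 7 and Theorem 8 of Chen et al. (2023). Both upper bounds are quoted for $O\ge SA$.

## 3 PAC sample complexity

**Theorem 3 (PAC upper bound).** There is an algorithm that interacts with any $\alpha$-revealing POMDP for
$$
\widetilde{\mathcal O}\left(\frac{SOA+\mathrm{poly}(S,A,1/\alpha)\sqrt O}{\alpha^2\epsilon^2}\right)+\mathrm{poly}(S,O,A,H,1/\alpha,\log(1/\delta))
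$$
episodes and returns a function $\widetilde P$ such that, with probability at least $1-\delta$,
$$
\max_\pi\sum_\tau\pi(\tau)\,|\widetilde P(\tau)-P(\tau)|\le\epsilon/2 .
$$
In particular, planning with $\widetilde P$ gives an $\epsilon$-optimal policy for every reward function.

Write $A_S=\min\{A,S^{1/3}\}$.

**Theorem 4 (PAC lower bound).** Let $S\ge80$, $A\ge3$, $O\ge CS^4$, $\epsilon\le(\alpha/O)^C$, $H\ge C\log(1/\epsilon)$ and $\alpha\le1/H$. Suppose an algorithm finds an $\epsilon$-optimal policy within $T$ episodes, with probability at least $3/4$, in every $\alpha$-revealing POMDP. Then
$$
T\ge\frac{c\,SOA_S}{\alpha^2\epsilon^2\log^3(1/\epsilon)} .
$$

**Implications.** Under these conditions, with $A\le S^{1/3}$ and $O\ge\mathrm{poly}(S,1/\alpha)$, the two theorems match in all of $S,O,A,\alpha,\epsilon$. Compared with the MDP rate $SA/\epsilon^2$, partial observability costs a factor $O/\alpha^2$ and nothing further in $S$.

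## 4 Regret

In tabular MDPs, the PAC rate $SA/\epsilon^2$ corresponds to regret $\sqrt{SAT}$. Theorem 3 thus suggests regret $\sqrt{SOAT}/\alpha$. This is not attainable.

**Theorem 5 (Regret lower bound).** Let $S\ge80$, $A\ge3$, $O\ge CS^4$, $T\ge(O/\alpha)^C$, $H\ge C\log T$ and $\alpha\le1/H$. For every algorithm there is an $\alpha$-revealing, $CSA_S$-diffuse POMDP on which
$$
\mathbb E[\mathbf{Regret}]\ge\frac{c\sqrt{S^{3/2}OA_ST}}{\alpha\log^2T}.
$$

**Theorem 6 (Regret upper bound).** There is an algorithm that, in every $\alpha$-revealing and $\Gamma$-diffuse POMDP, achieves
$$
\mathbb E[\mathbf{Regret}]\le\widetilde{\mathcal O}\left(\frac{\sqrt{\big(S^{3/2}OA+\mathrm{poly}(S,A,\Gamma,1/\alpha)\sqrt O\big)T}}{\alpha}+\mathrm{poly}(S,O,A,1/\alpha)\right).
$$

**Difference from PAC learning.** Rewards can restrict the observations after which an action is affordable. In our instance there are about $S$ destinations, and each can be reached in about $S$ ways. Each way makes the informative actions affordable on a different set of $O/S$ observations. A PAC learner ignores these costs and runs $S$ experiments. A low-regret learner must run $S^2$ experiments, each only $\sqrt S$ times cheaper.

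## 5 Proof overview

### 5.1 Exploration by halving

Suppose we can play a policy $\pi$, fit a model, and compute a valid error bar at *every* history, with the error bars small on average under $\pi$. Appendix B shows that this is enough for exploration.

We keep a set $U$ of trajectories whose probabilities are not yet estimated, and play the policy that maximizes the average of $\log\pi(x)$ over the prefixes $x$ of $U$. By Markov's inequality, half of $U$ receives small error bars. By first-order optimality, these bars are small under every other policy too. After about $H\log_2(OA)$ rounds, $U$ is empty. The argument works inside any convex set of policies, which gives the regret bound.

### 5.2 Certifying a model

The usual error bar multiplies the leverage of a history, typically $S$, by the squared estimation error $SO/n$ from $n$ episodes. We instead regress the residuals of the model on $O(S)$ features, and estimate only the *norm* of the fitted residual at each history. For a fixed action, the residual is a vector indexed by two consecutive observations. Its squared norm can be estimated to accuracy $S\sqrt{O^2}/n$, which is added to $SO/n$.

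The regression needs different weights for each pair of observations, so the fitted coordinates need not come from a common latent state. We restore this consistency by refining the features. The refinement tests only single observations, so its cost scales with $\sqrt O$ (Appendix C).

### 5.3 Construction of hard instances

We hide a low-rank correlation between two observations and leave both marginals unchanged. The first observation determines, through an unknown map, which action preserves the correlation. The rank is large enough that the learner gains little by pooling different first observations. Detection then takes about $OA/(\alpha\epsilon)^2$ episodes at each of about $S$ destinations (Appendix D).

## 6 Discussions

### 6.1 Implications for the DEC approach

Upper bounds based on the Decision-Estimation Coefficient (DEC; Foster et al., 2021) multiply it by the log covering number of the model class. Chen et al. (2023) showed that this second factor cannot be dropped. Theorem 3 shows that the resulting bound for single-step revealing POMDPs is nevertheless too large by a factor $S$.

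### 6.2 Remaining gaps

We have not optimized the powers of $H$ or the lower-order polynomials, whose degrees are large. The exact rates remain open when $O$ is comparable to $S$, when $A\gg S^{1/3}$, and, for regret, without a density bound.

Our lower bounds use the generalized inverse allowed by Definition 1. Our algorithms enumerate trajectories and are not computationally efficient.

## 7 Conclusion

With rich observations, single-step revealing POMDPs have sample complexity $SOA/(\alpha\epsilon)^2$ and, for bounded densities, regret $\sqrt{S^{3/2}OAT}/\alpha$. Distribution testing, which gave the earlier lower bounds, is also what makes these rates attainable.

## Appendix A. Technical tools

The first lemma is the standard maximum likelihood guarantee, combined with the covering number of tabular POMDPs (Chen, Bai and Mei, 2022; see also Chen et al., 2023, Appendices B and H).

**Lemma A.1.** Let $\widehat M$ maximize the likelihood of $n$ independent episodes of a policy $\pi$ over all POMDPs with $S$ states. With probability at least $1-\delta$,
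$$
\sum_\tau\Big(\sqrt{P^\pi(\tau)}-\sqrt{\widehat P^\pi(\tau)}\Big)^2\lesssim\frac{SO+S^2A}{n}.
$$

**Lemma A.2 (Norm estimation).** Let $Y$ be a random vector with $\|\mathbb EYY^\top\|_F\le M$, and let $m_0$ be a known vector. From $n\ge C\log(2/\delta)$ independent copies of $Y$, one can estimate $\|\mathbb EY-m_0\|$ to within $C\sqrt{M\log(2/\delta)/n}$, with probability at least $1-\delta$.

*Proof.* Put $x=\|\mathbb EY-m_0\|$. Let $\bar Y,\bar Y'$ be independent averages of $n'$ copies each, and put $s^2=M/n'$. Then $\langle\bar Y-m_0,\bar Y'-m_0\rangle$ has mean $x^2$ and variance at most $2x^2s^2+s^4$. By Chebyshev's inequality, the square root of its positive part is within $Cs$ of $x$ with probability at least $3/4$. Take the median of $O(\log(2/\delta))$ repetitions. ∎

**Lemma A.3 (Trimming).** Let $\nu$ be a measure of mass at most one on a finite set. Let $\psi$ map this set to $\mathbb R^d$, and let $\lambda,\Lambda>0$. Write $\Sigma_G=\lambda I+\sum_{z\in G}\nu(z)\psi(z)\psi(z)^\top$. There is $G\subseteq\operatorname{supp}\nu$ with
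$$
\nu(G^c)\le\frac d\Lambda\log\Big(1+\frac{\max\|\psi\|^2}{\lambda}\Big),\qquad\psi(z)^\top\Sigma_G^{-1}\psi(z)\le\Lambda\quad(z\in G).
$$

*Proof.* Let $G$ minimize $\log\det\Sigma_G+\Lambda\nu(G^c)$. Comparison with $\operatorname{supp}\nu$ gives the first bound. Comparison with $G\setminus\{z\}$ gives $-\log\big(1-\nu(z)\psi(z)^\top\Sigma_G^{-1}\psi(z)\big)\le\Lambda\nu(z)$, which implies the second. ∎

## Appendix B. Proofs of Theorems 3 and 6

Here and in Appendix C, $\mathsf p$ denotes a polynomial in $(S,A,\Gamma,1/\alpha)$, and $\mathsf b$ a polynomial in $(S,O,A,H,1/\alpha,\log(1/\delta))$.

### B.1 Certified models

Fix $h\le H-1$. Write $z$ for a history $\tau_{h-1}$ and $y$ for a triple $(o,a,o')$. Let $P(y|s)$ be the probability of $(o_h,o_{h+1})=(o,o')$ when $s_h=s$ and action $a$ is played. For $v\in\mathbb R^O$ define
$$
(B_hv)(y)=\sum_sP(y|s)\,(\mathbb O_h^+v)(s).
$$

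Let $\widehat M$ be any POMDP with $S$ states. Let $\hat b(z)$ be its posterior on $s_h$ given $z$, chosen arbitrarily if $\widehat P(z)=0$. Let $\hat q(z)$ be the resulting law of $o_h$, and put $\widehat P(y|z)=\sum_s\hat b(z)(s)\widehat P(y|s)$. The *defect*
$$
D_h(z)=B_h\hat q(z)-\widehat P(\cdot|z)
$$
is a linear function of $\hat b(z)$.

**Definition B.1.** An *$\eta$-certified model for $\pi$* consists of $\widehat M$ and nonnegative functions $u_h(z)$ and $u_h'(z,o,a)$, for $h\le H-1$, with three properties.

1. The laws of $o_1$ under $P$ and $\widehat P$ are within $\eta$ in $\ell_1$.
2. For all $h$ and $z$ there is $v\in\mathbb R^O$ with
$$\|v\|_1+\sum_{o,a}\Big(\|(D_h(z)+B_hv)(o,a,\cdot)\|_1-u_h'(z,o,a)\Big)_+\le u_h(z).$$
3. The *size* $\sum_{h,z}\widehat P^\pi(z)\big[u_h(z)+\sum_{o,a}\pi(a|z,o)u_h'(z,o,a)\big]$ is at most $\eta$.

The next result is proved in Appendix C.

**Proposition B.2.** Let $\pi$ have full support, and assume one of the following.

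- (i) Every action probability of $\pi$ is at least $1/(HA)$. Put $\sigma=1$, and read $\Gamma$ as $1$.
- (ii) The POMDP is $\Gamma$-diffuse. Put $\sigma=\sqrt{S+1}$.

Then $\lesssim(\sigma SOA+\mathsf p\sqrt O)/\eta^2+\mathsf b$ episodes suffice to compute an $\eta$-certified model for $\pi$, with probability at least $1-\delta$.

The episodes come in batches of predetermined length. Each batch uses either $\pi$ or a freshly drawn random policy whose conditional mean is at most $2\pi$.

A *prefix* is a history of length $0,\dots,H-1$. Given a certified model, define
$$
g(\tau_h)=\widehat P(\tau_h)\,u_{h+1}(\tau_h)+\widehat P(\tau_{h-1})\,u_h'(\tau_h),
$$
omitting undefined terms. Property 3 says that $\sum_x\pi(x)g(x)\le\eta$.

**Lemma B.3.** Let $G$ be a set of trajectories and $X$ the set of their prefixes. For every policy $\pi'$,
$$
\sum_{\tau\in G}\pi'(\tau)|P(\tau)-\widehat P(\tau)|\le\frac1\alpha\Big(\eta+\sum_{x\in X}\pi'(x)g(x)\Big).
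$$

*Proof.* For a future $f=(o_h,a_h,\dots,o_H,a_H)$ with $h<H$, let $F_h(f)v=\sum_sP(f|s_h=s)(\mathbb O_h^+v)(s)$. Let $F_H(o,a)v=v(o)$. Definition 1 gives
$$
F_h(o,a,f)v=F_{h+1}(f)\big[(B_hv)(o,a,\cdot)\big],\qquad\sum_f\pi'(f|z)\,|F_h(f)v|\le\|v\|_1/\alpha. \tag{1}
$$

Let $q_1$ and $\hat q_1$ be the two laws of $o_1$. Then $F_1(\tau)q_1=P(\tau)$. Along $\tau$, the quantity $\widehat P(\tau_{h-1})F_h\hat q(\tau_{h-1})$ equals $F_1(\tau)\hat q_1$ at $h=1$ and $\widehat P(\tau)$ at $h=H$. Telescoping gives
$$
P(\tau)-\widehat P(\tau)=F_1(q_1-\hat q_1)+\sum_{h<H}\widehat P(\tau_{h-1})\,F_{h+1}\big[D_h(\tau_{h-1})(o_h,a_h,\cdot)\big].
$$

The first term contributes at most $\eta/\alpha$. In term $h$, write $D_h=(D_h+B_hv)-B_hv$, with $v$ from property 2. By (1), this term contributes at most
$$
\frac1\alpha\sum_{z\in X}\pi'(z)\widehat P(z)\Big[\|v\|_1+\sum_{o,a:\,(z,o,a)\in X}\pi'(a|z,o)\,\|(D_h(z)+B_hv)(o,a,\cdot)\|_1\Big].
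$$
The bracket is at most $u_h(z)+\sum_{(z,o,a)\in X}\pi'(a|z,o)u_h'(z,o,a)$. Summing over $h$ finishes the proof. ∎

### B.2 The halving algorithm

Let $\mathcal K$ be a compact convex set of policies that contains a policy of full support. Start with $U$ equal to the set of all $(OA)^H$ trajectories. Repeat the following while $U\ne\emptyset$, for at most $R=1+\lfloor H\log_2(OA)\rfloor$ rounds.

1. Let $\phi(x)$ be the fraction of $U$ with prefix $x$. Let $\pi_\phi$ maximize $\sum_x\phi(x)\log\pi(x)$ over $\mathcal K$.
2. Choose a policy $\pi$ of full support with $\pi(x)\ge\pi_\phi(x)/3$ for all prefixes $x$. Obtain an $\eta$-certified model for $\pi$.
3. Let $G$ consist of the $\tau\in U$ all of whose prefixes satisfy $\pi(x)g(x)\le2\eta\phi(x)$. Set $\widetilde P=\widehat P$ on $G$, and remove $G$ from $U$.

**Proposition B.4.** If all calls in step 2 succeed, then $\widetilde P$ is defined everywhere and
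$$
\max_{\pi'\in\mathcal K}\sum_\tau\pi'(\tau)|\widetilde P(\tau)-P(\tau)|\le7RH\eta/\alpha .
$$

*Proof.* Since $\sum_x\pi(x)g(x)\le\eta$, the prefixes that violate the condition in step 3 have total $\phi$-weight at most $1/2$. So each round removes at least half of $U$, and $R$ rounds remove all of it.

First-order optimality of $\pi_\phi$ gives $\sum_x\phi(x)\pi'(x)/\pi_\phi(x)\le\sum_x\phi(x)=H$ for all $\pi'\in\mathcal K$. Hence the prefixes $X$ of $G$ satisfy
$$
\sum_{x\in X}\pi'(x)g(x)\le2\eta\sum_x\phi(x)\frac{\pi'(x)}{\pi(x)}\le6H\eta .
$$
Apply Lemma B.3 and sum over the rounds. ∎

### B.3 Proof of Theorem 3

Let $\mathcal K$ contain all policies. In step 2, take $\pi(a|z,o)=(1-1/H)\pi_\phi(a|z,o)+1/(HA)$. This is allowed because $(1-1/H)^{H-1}\ge1/3$. Apply Proposition B.2(i) with $\eta=\alpha\epsilon/(14RH)$ and failure probability $\delta/R$. ∎

### B.4 Proof of Theorem 6

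Let $\mathcal K_1$ contain all policies. In phase $j$, run the halving algorithm on $\mathcal K_j$ with accuracy $2^{-j}$ and failure probability $T^{-2}$, using Proposition B.2(ii). In step 2, let $\pi$ be the average of $\pi_\phi$ and a full-support member of $\mathcal K_j$. Put $\widetilde V(\pi)=\sum_\tau\pi(\tau)\widetilde P(\tau)r(\tau)$ and
$$
\mathcal K_{j+1}=\Big\{\pi\in\mathcal K_j:\widetilde V(\pi)\ge\max_{\mathcal K_j}\widetilde V-3\cdot2^{-j}\Big\}.
$$

Failures contribute at most one to the expected regret, so suppose that the earlier phases succeeded. An optimal policy satisfies every constraint strictly. Thus $\mathcal K_j$ contains it, together with a nearby policy of full support. Every member of $\mathcal K_j$ is $10\cdot2^{-j}$-optimal.

By the performance difference identity on histories, $V^\star-V(\pi)$ is a linear function of $\pi$ with nonnegative coefficients. So a random policy with mean at most $2\pi$ has at most twice the suboptimality of $\pi$ in expectation. Each episode of phase $j$ therefore costs at most $20\cdot2^{-j}$.

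Put $C_*=(S^{3/2}OA+\mathsf p\sqrt O)/\alpha^2$. Phase $j$ lasts $\lesssim C_*4^j+\mathsf b$ episodes. The phases with $2^{-j}\ge\sqrt{C_*/T}$ cost $\lesssim\sqrt{C_*T}+\mathsf b$ in total. All later episodes together cost at most $20\sqrt{C_*T}$. ∎

## Appendix C. Proof of Proposition B.2

For a parameter $\beta$, we use $\lesssim(\sigma SO+\mathsf p\sqrt O)/\beta$ episodes and obtain size $\lesssim\sqrt{A\beta}$. This proves the proposition.

At the price of the additive term $\mathsf b$, we may assume $\beta\le(SOAH\log(e/\delta)/\alpha)^{-C}$. Then $\beta^{1/8}$ times any of the polynomial factors below is at most one. We refer to this by saying that *$\beta$ is small*. Set
$$
d=3S,\qquad\Lambda=\beta^{-3/4},\qquad\lambda=\beta^2,\qquad\zeta=\frac{\alpha\sqrt\beta}{S^3A\Gamma^2}.
$$

Each stage below uses fresh episodes. All estimates hold simultaneously by a union bound, since there are at most $(OA)^H$ histories.

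Let $n$ be $(\sigma SO+S^2A\sqrt O)/\beta$ times a sufficiently large hidden factor. By Lemma A.1, $n$ episodes of $\pi$ give a model $\widehat M$ with squared Hellinger error at most $\beta$. Property 1 then holds with error $2\sqrt\beta$. We construct $u_h,u_h'$ for one step $h$, and drop this index. Let $\mu(z)=\widehat P^\pi(z)$.

### C.1 Setup

**A dummy action.** To treat $\|v\|_1$ like the other terms, add a dummy action $\bot$. Each episode also supplies a sample $(z,o_h,\bot,o')$, where $o'$ is independent uniform noise. Put $\pi(\bot|z,o)=1$ and $(Bv)(o,\bot,o')=v(o)/O$. Then $D(z)(o,\bot,o')=0$.

**Residuals.** Let $R_1(z)=(P^\pi(z,o)-\widehat P^\pi(z,o))_o$ and $R_2(z,y)=\pi(z)(P(z,y)-\widehat P(z,y))$. By Definition 1, $B$ maps $(P(z,o))_o$ to $(P(z,y))_y$. Hence
$$
R_2(z,\cdot)=BR_1(z)+\mu(z)D(z). \tag{2}
$$
Put $\chi=\sqrt{P^\pi}-\sqrt{\widehat P^\pi}$, as a function of $(z,y)$. Then
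$$
\pi(a|z,o)R_2(z,y)=2\sqrt{\widehat P^\pi}\,\chi+\chi^2,\qquad P^\pi\le2\widehat P^\pi+2\chi^2,\qquad\sum\chi^2\le\beta. \tag{3}
$$
The last sum is taken either over the real actions or over $\bot$. The same relations hold for $R_1$, with $\chi$ a function of $(z,o)$.

All the vectors $R_1(z)$ lie in the space $\mathcal E$ spanned by the columns of $\mathbb O_h$ and $\widehat{\mathbb O}_h$. It has dimension at most $2S$. There is a function $\gamma(y)\ge O^{-2}$ such that
$$
|(Bv)(y)|\le\gamma(y)\|v\|_1/\alpha\quad(v\in\mathcal E),\qquad\sum_{o,o'}\gamma(o,a,o')\le3S. \tag{4}
$$
For real actions, take $\gamma(y)=O^{-2}+\max_sP(y|s)$. For $\bot$, take $\gamma(y)=O^{-2}+O^{-1}\sum_i|v_i(o)|$, where $(v_i)$ is an Auerbach basis of $(\mathcal E,\ell_1)$. This is a basis of unit vectors whose coordinate functionals have norm one.

**Reference weights.** Define
$$
\bar\rho(y)=O^{-2}+\frac1S\sum_s\widehat P(y|s),\qquad\rho(y|z)=\widehat P(y|z)+\bar\rho(y).
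$$
Then $\bar\rho\le\rho\le(S+1)\bar\rho$. Their sums over $o'$ do not depend on $a$. We write these sums as $\bar\rho(o)$ and $\rho(o|z)$; they have total mass $2$ and $3$. On $\mathbb R^O$ we use the Hilbert norm $\|v\|_*^2=\sum_ov(o)^2/\bar\rho(o)$, which satisfies $\|v\|_1\le\sqrt2\|v\|_*$.

**Channels.** We partition the triples $(z,o,a)$ into $\lesssim1$ *channels*. A channel has a level $k$ and a weight $\kappa(z,o,a)$ that vanishes outside it.

- The dummy action forms one channel, with $k=1$ and $\kappa=1$.
- In case (i), the real actions form one channel, with $k=A$ and $\kappa=1/(HA)$.
- In case (ii), assign to a real triple the largest power of two $k<2A$ with $k\pi(a|z,o)\le1$. Each value of $k$ gives one channel, with $\kappa=\pi(a|z,o)$.

We call the first two kinds *flat*. In every channel, $\kappa\le\pi(a|z,o)$ and $k\kappa\le1$, and each pair $(z,o)$ has at most $2k$ actions.

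### C.2 Weighted regression

Fix a channel and a feature map $\psi(z)\in\mathbb R^d$ with $\|\psi\|\le1/\beta$. For each $(o,a)$, apply Lemma A.3 to the measure $\mu(z)\kappa(z,o,a)$, and set $\kappa$ to zero outside the resulting set. We call the removed triples *trimmed*. In a flat channel, we use the same set for all $(o,a)$. Define
$$
w_y(z)=\frac{\kappa(z,o,a)}{\rho(y|z)},\qquad\Sigma_y=\frac{\lambda}{\bar\rho(y)}I+\mathbb E_\mu[w_y\psi\psi^\top],\qquad\ell_y(z)=\psi(z)^\top\Sigma_y^{-1}\psi(z).
$$
Since $\rho\le3$, we have
$$
\mathbb E_\mu[w_y\ell_y]\le d,\qquad\ell_y(z)\le3\Lambda\ \text{ whenever }w_y(z)>0. \tag{5}
$$

In a flat channel, also put $\Sigma^0=\lambda I+\mathbb E_\mu[\kappa\psi\psi^\top]$ and $\ell^0=\psi^\top(\Sigma^0)^{-1}\psi$. Then
$$
\mathbb E_\mu[\kappa\ell^0]\le d,\qquad\ell_y\le(S+1)\bar\rho(y)\,\ell^0,\qquad\sum_o\max_a\sum_{o'}\ell_y\le3\ell^0. \tag{6}
$$
The first two bounds are immediate. For the third, fix a history $x$ and put $b=(\Sigma^0)^{-1}\psi(x)$. Applying Cauchy–Schwarz to $\psi(x)=\lambda b+\mathbb E_\mu[\kappa\psi\psi^\top b]$ gives
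$$
\ell_y(x)\le\lambda\bar\rho(y)\|b\|^2+\mathbb E_\mu\big[\kappa\,\rho(y|z)\,(\psi^\top b)^2\big].
$$
Now sum over $o'$ and $o$.

The *test functions* of $\psi$ are the coordinates of
$$
f_y(z)=\sqrt{\bar\rho(y)}\;w_y(z)\,\Sigma_y^{-1/2}\psi(z),
$$
over all channels and all $y$. Each has $L_2(\mu)$ norm at most one and supremum norm at most $O\sqrt{3\Lambda}$.

### C.3 Constructing the features

For a function $f(z)$, write $\mathcal Rf=\sum_zf(z)R_1(z)\in\mathcal E$.

**Lemma C.1.** With $\lesssim\mathsf p\sqrt O/\beta$ episodes of $\pi$, one can compute a feature map $\psi$ that includes the coordinates of $\hat b$ and has the following property. There is a linear map $\mathcal V:\mathbb R^d\to(\mathcal E,\|\cdot\|_*)$ of norm at most one such that $v(z)=\mathcal V\psi(z)$ satisfies $\|v(z)\|_*\le1$ and
$$
\|\mathcal Rf-\mathbb E_\mu[fv]\|_*\le\zeta\quad\text{for every test function }f\text{ of }\psi. \tag{7}
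$$

The learner does not need to know $\mathcal V$.

*Proof.* Put $N=\lceil64S\beta/\zeta^2\rceil\le\mathsf p$. Call $f$ *admissible* if $\|f\|_{L_2(\mu)}\le1$ and $\|f\|_\infty\le(N+1)O\sqrt{3\Lambda}$.

Let $\mathcal R_0$ be the part of $\mathcal R$ that comes from the term $2\sqrt{\widehat P^\pi}\chi$ in (3). Since $\hat q(z)(o)\le S\bar\rho(o)$, its Hilbert–Schmidt norm on $L_2(\mu)$ satisfies $\|\mathcal R_0\|_{\rm HS}^2\le4S\beta$. For admissible $f$,
$$
\|(\mathcal R-\mathcal R_0)f\|_*\le\sqrt O\,\beta\,\|f\|_\infty\le\zeta/8,
$$
because $\beta$ is small. In particular, $\|\mathcal Rf\|_*\le3\sqrt{S\beta}$.

By (3), the random vector $f(z)\mathbf e_{o_h}/\sqrt{\bar\rho(o_h)}$ has a diagonal second moment matrix with entries at most $2S+1$. Its mean under $\widehat M$ is known. So Lemma A.2 estimates $\|\mathcal Rf\|_*$ to any accuracy of the form $\sqrt\beta/\mathsf p$ from $\lesssim\mathsf p\sqrt O/\beta$ episodes. By polarization, it also estimates $\langle\mathcal Rf,\mathcal Rf'\rangle_*$ to any accuracy $\beta/\mathsf p$.

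We grow a list $c_1,\dots,c_j$ of test functions, starting from the empty list. Put $\mathbf c=(c_1,\dots,c_j)^\top$ and
$$
Q_j=(I-c_1\otimes c_1)\cdots(I-c_j\otimes c_j),\qquad(c\otimes c)f=c\,\mathbb E_\mu[cf].
$$
Each factor is a contraction of $L_2(\mu)$. So, for $j\le N$, $Q_j$ maps test functions to admissible functions. Let $W$ have columns $\mathcal RQ_{i-1}c_i$ for $i\le j$. Telescoping gives
$$
\mathcal Rf=\mathcal RQ_jf+W\,\mathbb E_\mu[\mathbf cf]. \tag{8}
$$

Estimate the Gram matrix of $W$ to operator norm error $\zeta^2/(32N)$. Let the columns of $E$ be the top $\min\{j,2S\}$ orthonormal eigenvectors of the estimate. Since $W$ has rank at most $2S$, Weyl's inequality gives $\|W(I-EE^\top)\|\le\zeta/(4\sqrt N)$. Set
$$
\psi=(\hat b,E^\top\mathbf c),\qquad v=WEE^\top\mathbf c,
$$
padding $\psi$ with zeros. We have $\|W\|\le3\sqrt{NS\beta}$ and $\|\mathbf c\|\le O\sqrt{3N\Lambda}$. The required bounds on $\psi$, $\mathcal V$ and $v$ follow because $\beta$ is small.

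Next, estimate $\|\mathcal RQ_jf\|_*$ to within $\zeta/8$ for all test functions $f$ of this $\psi$. If every estimate is at most $\zeta/2$, stop. By (8), the left side of (7) is then at most $5\zeta/8+\zeta/4$.

Otherwise, append a violating function as $c_{j+1}$ and repeat. In this case $\|\mathcal R_0Q_jc_{j+1}\|_*\ge\zeta/4$, so
$$
\|\mathcal R_0Q_{j+1}\|_{\rm HS}^2=\|\mathcal R_0Q_j\|_{\rm HS}^2-\big(2-\|c_{j+1}\|_{L_2(\mu)}^2\big)\|\mathcal R_0Q_jc_{j+1}\|_*^2\le\|\mathcal R_0Q_j\|_{\rm HS}^2-\frac{\zeta^2}{16}.
$$
This can happen at most $N$ times. ∎

### C.4 The fitted residual

Fix $\psi$ and $v$ from Lemma C.1. We must bound $e(z)=D(z)+Bv(z)$. This is linear in the features: $e(z)(y)=\psi(z)^\top\theta_y$, with $\|\theta_y\|\le C\sqrt S/\alpha$. Also $|e(z)(y)|\le4/\alpha$. In each channel, define
$$
m_y=\sum_zw_y(z)\psi(z)R_2(z,y),\qquad\bar e_y(z)=\psi(z)^\top\Sigma_y^{-1}m_y .
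$$

**Lemma C.2.** In each channel,
$$
\mathbb E_\mu\sum_yw_y\bar e_y^2\le10\beta, \tag{9}
$$
$$
|e(z)(y)-\bar e_y(z)|\le\frac{3\sqrt d\,\zeta}{\alpha}\,\gamma(y)\sqrt{\frac{\ell_y(z)}{\bar\rho(y)}}. \tag{10}
$$

*Proof.* The left side of (9) is at most $\sum_y\|\Sigma_y^{-1/2}m_y\|^2$. Abbreviate $\pi=\pi(a|z,o)$. By (3),
$$
m_y=\sum_z\sqrt{\mu w_y}\,\psi\cdot2\chi\sqrt{\frac{\kappa\,\widehat P(y|z)}{\pi\,\rho(y|z)}}\;+\;\sum_z\frac{w_y}{\pi}\,\psi\,\chi^2 .
$$
Multiply by $\Sigma_y^{-1/2}$. The first sum then has squared norm at most $4\sum_z\chi^2$, since $\sum_z\mu w_y\psi\psi^\top\preceq\Sigma_y$. By (5), the second has norm at most $O^2\sqrt{3\Lambda}\sum_z\chi^2$. Summing over $y$ gives at most $8\beta+6O^4\Lambda\beta^2\le10\beta$.

For (10), let $f_{y,i}$ be the coordinates of $f_y$. By (2),
$$
\Sigma_y^{-1/2}(m_y-\Sigma_y\theta_y)=\frac{1}{\sqrt{\bar\rho(y)}}\Big(\big[B(\mathcal Rf_{y,i}-\mathbb E_\mu[f_{y,i}v])\big](y)\Big)_{i\le d}-\frac{\lambda}{\bar\rho(y)}\Sigma_y^{-1/2}\theta_y .
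$$
By (4) and (7), this has norm at most $\bar\rho(y)^{-1/2}\big(\sqrt{2d}\,\zeta\gamma(y)/\alpha+\sqrt\lambda\|\theta_y\|\big)$. Since $\beta$ is small, $\sqrt\lambda\|\theta_y\|\le\zeta O^{-2}$. Cauchy–Schwarz now gives (10). ∎

### C.5 Testing at every history

Fix a channel and a history $x$. Consider only those $y$ for which $\kappa_x:=\kappa(x,o,a)$ is positive. Put $t_y=1$ in a flat channel, and $t_y=\rho(y|x)/\bar\rho(y)$ otherwise. In both cases,
$$
t_y\le S+1,\qquad t_y^2\le\sigma^2O^2\rho(y|x). \tag{11}
$$
Define
$$
\omega_y(x)=\rho(y|x)+\frac{\kappa_x\ell_y(x)}{d\,t_y},\qquad X_{o,a}=\sum_{o'}\frac{\kappa_x\bar e_y(x)^2}{\omega_y(x)},\qquad X(x)=\sum_{o,a}X_{o,a}.
$$
By (9), $\mathbb E_\mu X\le10\beta$.

**Lemma C.3.** With $2n$ episodes per channel, one can compute $\widehat X$ such that $X(x)\le\widehat X(x)\lesssim X(x)+\beta$ for all $x$.

*Proof.* Let $\pi'$ be a full-support policy that differs from $\pi$ only at step $h$. From a sample $(z,y)$ of $\pi'$, form the vector
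$$
Y=\mathbf e_y\,\sqrt{\frac{\kappa_x}{\omega_y(x)}}\;\psi(x)^\top\Sigma_y^{-1}\psi(z)\,\frac{w_y(z)}{\pi'(a|z,o)} .
$$
Its true mean minus its known mean under $\widehat M$ has coordinates $\sqrt{\kappa_x/\omega_y(x)}\,\bar e_y(x)$. Its second moment matrix is diagonal. If $\pi'(a|z,o)\ge\vartheta\kappa(z,o,a)$ for all $z$, then entry $y$ of this matrix is at most
$$
\frac{\kappa_x}{\vartheta\omega_y(x)}\sum_zP^\pi(z,y)\frac{(\psi(x)^\top\Sigma_y^{-1}\psi(z))^2\,w_y(z)}{\pi(a|z,o)\,\rho(y|z)}\le\frac{\kappa_x\ell_y(x)}{\vartheta\omega_y(x)}\big(2+6O^4\Lambda\beta\big)\le\frac{3d\,t_y}{\vartheta}. \tag{12}
$$
Here we used (3) and (5).

*First batch.* Play $\pi$, so that $\vartheta=1$. For each pair $(o,a)$, apply Lemma A.2 to its $O$ coordinates. By (11) and (12), we learn $\sqrt{X_{o,a}}$ to a known accuracy $s$, where $s^2\lesssim S^2\sqrt O/n\lesssim\beta/A$.

Call the pair *large* if its estimate is at least $2s$, and *small* otherwise. For large pairs we know $X_{o,a}$ within a factor of four. Small pairs have $X_{o,a}\le9s^2$.

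*Second batch.* Draw independent $\xi_{o,a}\sim\mathrm{Bernoulli}(1/k)$, shared by all $x$ and by the whole batch. If $k=1$, play $\pi$. Otherwise, at step $h$ play
$$
\pi'(a|z,o)\ \propto\ \pi(a|z,o)+k\,\xi_{o,a}\,\kappa(z,o,a).
$$
The normalizing constant is at least one, so $\mathbb E_\xi\pi'\le2\pi$.

For each $(z,o)$, the number of actions in the channel with $\xi_{o,a}=1$ has mean at most two. With high probability it is $\lesssim1$ for all $(z,o)$. Since $k\kappa\le1$, the normalizing constant is then $\lesssim1$. Thus (12) holds with $1/\vartheta\lesssim1/k$ on the selected pairs.

Restrict $Y$ to the selected small pairs. By (11), its second moment matrix has Frobenius norm $\lesssim d\sigma O/k$. Put $Z=k\sum_{\rm small}\xi_{o,a}X_{o,a}$. Lemma A.2 estimates $\sqrt Z$ to accuracy $\lesssim\sqrt{d\sigma O/n}\lesssim\sqrt\beta$.

The summands of $Z$ are independent and at most $9ks^2\lesssim\beta$. By Bernstein's inequality, $Z$ and $\sum_{\rm small}X_{o,a}$ agree up to a factor of two and an additive error $\lesssim\beta$. Let $\widehat X(x)$ be the sum of the resulting upper confidence bounds for the large and the small pairs. ∎

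### C.6 Assembling the certificate

For an untrimmed triple $(x,o,a)$, the AM–GM inequality gives
$$
|e(x)(y)|\le\sqrt{\frac A\beta}\,\frac{\kappa_x\bar e_y(x)^2}{\omega_y(x)}+\sqrt{\frac\beta A}\,\frac{\omega_y(x)}{\kappa_x}+|e(x)(y)-\bar e_y(x)|.
$$
We put a computable bound on each term into $u$ or $u'$, and check that it adds $\lesssim\sqrt{A\beta}$ to the size.

**First term.** Add $\sqrt{A/\beta}\,\widehat X(x)$ to $u(x)$. Its mean is $\lesssim\sqrt{A\beta}$ by Lemma C.3.

**Second term.** Add its sum over $o'$ to $u'(x,o,a)$.

- In a non-flat channel, $\kappa_x=\pi(a|x,o)$ and $\omega_y=\rho+\bar\rho\,w_y\ell_y/d$. So $\mathbb E_\mu\sum_y\omega_y\le5A$ by (5).
- In a flat channel, $1/\kappa_x\le HA$. Also $\mathbb E_\mu\sum_o\max_a\sum_{o'}\omega_y\le6$ by (6).

In both cases the contribution is $\lesssim A\sqrt{\beta/A}$.

**Third term.**

- In a flat channel, (4), (6) and (10) bound its sum over $y$ by $CS^2A\zeta\alpha^{-1}\sqrt{\ell^0(x)}$. Add this to $u(x)$ for untrimmed $x$. By (6), its mean is at most $CS^2A\zeta\alpha^{-1}\sqrt{dHA}\lesssim\sqrt{A\beta}$.
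- In a non-flat channel, diffuseness gives $\gamma(y)\le2\Gamma^2\bar\rho(y)$. So (10) is at most $6\sqrt d\,\Gamma^2\zeta\alpha^{-1}\sqrt{\bar\rho(y)\ell_y(x)}$. Add its sum over $o'$ to $u'(x,o,a)$. By (5), $\mathbb E_\mu[\kappa\ell_y]\le(S+1)d\,\bar\rho(y)$. The contribution is therefore at most $CS^{3/2}A\Gamma^2\zeta/\alpha\le C\sqrt\beta$.

**Trimmed triples.** Set $u'=4O/\alpha$. By Lemma A.3, the contribution is a polynomial factor times $1/\Lambda=\beta^{3/4}$. This is at most $\sqrt\beta$.

We now have $\sum_{o,a}(\|e(x)(o,a,\cdot)\|_1-u'(x,o,a))_+\le u(x)$, where the sum includes $a=\bot$. The dummy coordinates of $e(x)$ have total $\ell_1$ norm $\|v(x)\|_1$. Moving $\sum_ou'(x,o,\bot)$ into $u(x)$ therefore gives property 2 without changing the size. This proves Proposition B.2. ∎

## Appendix D. Proofs of Theorems 4 and 5

The notation of this appendix is independent of Appendices B and C. We assume the conditions of Theorem 5.

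### D.1 Construction of hard instances

Let $L$ be the largest power of two that is at most $S/10$. Take $J=1$ for PAC learning and $J=L$ for regret. Put
$$
K=\min\{A-1,\lfloor(S/10)^{1/3}\rfloor\}\ge2,\qquad r=K^2 .
$$
Let $n$ be the largest multiple of $2rJ$ that is at most $O/3$. Put $n_1=n/J$ and $m=n/(2r)$, and split $[n]$ into $J$ *classes* of size $n_1$. For a small constant $c_0$, define
$$
\ell=\lceil\log_2(100T)\rceil,\qquad\sigma=\alpha\ell\le1,\qquad\lambda=c_0K\sqrt{J/\log K},\qquad N=\lceil200T/(Ln)\rceil,
$$
$$
\eta=\sqrt{\lambda/N},\qquad\epsilon_0=(1+1/J)\,\eta/\sigma,\qquad\Delta=\epsilon_0/1024 .
$$
Since $T$ is large, $\epsilon_0\le1/(2J)$. Moreover,
$$
\Delta\ge\frac{c}{\alpha\ell}\sqrt{\frac{S\sqrt J\,KO}{T\sqrt{\log K}}}. \tag{13}
$$

**Model parameters.** A non-null model is specified by:

- a destination $(i^\star,j^\star)\in[L]\times[J]$ and a password in $\{0,1\}^\ell$;
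- signs $\nu\in\{\pm1\}^{r\times m}$;
- for each $o$ in class $j^\star$, an action $a^\star(o)\in[K]$ and signs $\mu(o)\in\{\pm1\}^r$.

**Reward.** There are four observed absorbing states: *win*, *lose*, *neutral* and *exit*. At step $H$ they pay $1$, $0$, $1/2$ and $1/2+\Delta$. There are no other rewards.

**Dynamics.** An action is read as a bit through its parity. States emit a blank symbol unless stated otherwise.

1. *Root.* The root is observed. One action leads to exit. Any other action starts the navigation, and an unobserved fair coin chooses the type *leaf* or *block*.
2. *Navigation.* The agent types the bits of a pair $(i,j)\in[L]\times[J]$. A leaf state stores only the bits of $i$. A block state stores only the bits of $j$.
3. *Probe.* Block $j$ emits a uniform element of class $j$. Leaf $i$ emits a uniform element of $[n]$.
4. *Carriers.* At the probe step, leaf $i^\star$ is replaced with probability $\epsilon_0$ by a *carrier* $(a,t,s)\in[K]\times[r]\times\{\pm1\}$. The carrier and its emission $o$ have this joint law: $o$ is uniform on class $j^\star$, $t$ is independent and uniform, $a=a^\star(o)$, and $s=\mu_t(o)$. The emission of the remaining leaf state is adjusted so that the mixture is uniform on $[n]$. This is possible because $\epsilon_0\le1/(2J)$.
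5. *Decision.* At the probe step, actions outside $[K]$ lead to neutral. An action in $[K]$ is an *attempt*. With probability $1/2$, an attempt is settled at once: a block state wins with probability $(J+1)/(2J)$, and all other cases lose. Otherwise the process enters a lock state $(t,s)$. A carrier $(a,t,s)$ passes on its own $(t,s)$ if the action was $a$. In all other cases $(t,s)$ is uniform.
6. *Lock.* The agent types $\ell$ bits. The sign $s$ is redrawn uniformly whenever a bit differs from the password. Afterwards the state emits $t$. The agent wins if its next action guesses $s$, and loses otherwise.

**Announcements.** Each transition into a navigation, probe or lock state is diverted with probability $1/\ell$ to a copy of that state. This happens before any replacement by a carrier. The copy emits an *announcement* and then moves to neutral.

Leaf and block states announce their names. The lock state $(t,s)$ announces $y=(t,u,b)\in[r]\times[m]\times\{\pm1\}$ with probability $(1+\sigma sb\,\nu_{t,u})/(2m)$.

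**Reference model.** The null model $M_0$ has no carriers. Its trajectory law does not depend on any of the parameters above.

**Size and diffuseness.** Each step uses at most $2(L+J)+2Kr+4r+5\le S$ states. Unused states move to neutral.

Besides the two alphabets of size $n$, each step uses at most $S$ symbols. We represent each symbol by a uniform draw from its own set of $\lfloor O/(3S)\rfloor$ observations.

We give $(a^\star,\mu,\nu)$ the uniform prior. By a Chernoff bound, with prior probability at least $0.99$ every carrier emits uniformly on at least $n_1/(4K)$ observations. The model is then $CSK$-diffuse.

**Lemma D.1.** All these models are $\alpha$-revealing.

*Proof.* Every column of $\mathbb T_{h-1}$ is a mixture of distributions $p_v$, where $p_v$ is the law of the actual state when the intended state is $v$. Define functions $f_v$ on observations as follows.

- For an observed state, $f_v$ is the indicator of its symbol.
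- For a leaf or block state, $f_v$ is $\ell$ times the indicator of its name.
- For a lock state $v=(t,s)$, put $f_v(t,u,b)=\frac\ell2(1+sb\,\nu_{t,u}/\sigma)$, and $f_v=0$ elsewhere.

Then $f_v^\top\mathbb O_hp_{v'}=\mathbb 1\{v=v'\}$, and $\sum_v|f_v(o)|\le\ell/\sigma=1/\alpha$ for every $o$. Take $\mathbb O_h^+=\sum_vp_vf_v^\top$. ∎

**Values.** Call an attempt *regular* if the probe observation lies in the typed class $j$, and *irregular* otherwise. Before a regular attempt, the posterior probability of a block state is $J/(J+1)$. Before an irregular attempt it is zero.

In $M_0$, a regular attempt is therefore worth $1/2$ and an irregular one $1/4$. Hence
$$
\mathbb E_0[\mathbf{Regret}]=\Delta\,\mathbb E_0[\#\text{episodes without exit}]+\tfrac14\,\mathbb E_0[\#\text{irregular attempts}]. \tag{14}
$$

In a non-null model, consider the following policy. It types $(i^\star,j^\star)$, makes only regular attempts and uses $a^\star(o)$ for them, types the password, and guesses $\mu_t(o)$. Its value is at least $1/2+(\epsilon_0/8)(1-1/\ell)^{3\ell}\ge1/2+2\Delta$. So exiting is at least $\Delta$-suboptimal.

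### D.2 Reduction to testing

**Proposition D.2.** Suppose an algorithm runs for $T$ episodes and, under $M_0$, makes at most $\Delta T$ irregular attempts in expectation. Then there are a destination and a password for which the law of its transcript under the prior mixture is within total variation $1/4$ of its law under $M_0$.

*Proof of Theorem 5.* Take $J=L$. Suppose the expected regret is at most $\Delta T/8$ on all diffuse models of the family. By (14), Proposition D.2 applies.

Consider the event that more than $T/2$ episodes exit. By Markov's inequality, it has probability at least $3/4$ under $M_0$, and at most $1/4+0.01$ under the mixture. This is a contradiction. The theorem follows from (13). ∎

*Proof of Theorem 4.* Take $J=1$, so that there are no irregular attempts. Take $T=\lceil cSOK/(\alpha^2\epsilon^2\log^3(1/\epsilon))\rceil$. The conditions of Theorem 5 hold for this $T$, and (13) gives $\Delta\ge3\epsilon$.

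An $\epsilon$-optimal policy exits with probability at least $2/3$ in $M_0$, and at most $1/3$ in any non-null model. A PAC learner with $T$ episodes would therefore force total variation at least $1/2$, contradicting Proposition D.2. ∎

### D.3 Proof of Proposition D.2

For $o$ in class $j^\star$, put $W_o(t,u,b)=\mu_t(o)\,\nu_{t,u}\,b$. Inner products of functions of $y$ are taken under the uniform law.

Let $\mathcal D$ be a table with one *row* for each $o$ in class $j^\star$ and one *column* for each $a\in[K]$. Given the parameters, cell $(o,a)$ holds $N$ independent samples with density
$$
1+\eta\,\mathbb 1\{a=a^\star(o)\}\,W_o(y) \tag{15}
$$
relative to the uniform law. Put $M_{o,a}=\mathbb E[\mathbb 1\{a=a^\star(o)\}W_o\mid\mathcal D]$. The next lemma is proved in Appendix D.4.

**Lemma D.3.** For every row $o$, $\ \mathbb E\max_a\|M_{o,a}\|^2\le C\lambda\log K/(K^2n)$.

**Stopping.** Stop the algorithm just before it does any of the following:

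- completes the password;
- exceeds $100\Delta T$ irregular attempts;
- exceeds $N$ regular attempts at $(i^\star,j^\star)$ with the same probe observation.

Under $M_0$, draw the destination and the password uniformly. The first two events then have probability at most $0.01$ each.

Except with probability $0.01$, the destination is typed at most $100T/(LJ)$ times. Each such episode produces a given observation with probability at most $1/n_1$. By a Chernoff bound, the third event has probability at most $0.02$.

Fix a destination and a password for which stopping has probability at most $0.04$ under $M_0$. It now suffices to bound the total variation between the stopped transcripts by $0.2$.

**Where the models differ.** Before stopping, the conditional law of an observation differs from its null law only at a lock announcement. Even then, it differs only if $i=i^\star$, the probe observation is in class $j^\star$, and all password bits so far are correct.

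After a regular attempt, the posterior probability of a carrier is $\epsilon_0J/(J+1)=\eta/\sigma$. The announcement then has density (15). After an irregular attempt, the same formula holds with $\sigma\epsilon_0J$ in place of $\eta$.

Replace the announcements after irregular attempts by uniform ones. For fixed parameters, the KL divergence caused by this change is at most $100\Delta T(\epsilon_0J)^2\le\mathrm{poly}(O/\alpha)/\sqrt T$. So the change costs at most $0.1$ in total variation.

**The remaining information.** The modified process can be simulated from $\mathcal D$ and independent randomness, by reading at most $N$ new entries of each row.

Let $\mathcal F$ be the transcript just before cell $(o,a)$ is read. Under the mixture, the next entry has density $1+\eta\,\mathbb E[M_{o,a}|\mathcal F]$. By $\mathrm{KL}\le\chi^2$ and Jensen's inequality, its divergence from the uniform law is at most $\eta^2\,\mathbb E[\|M_{o,a}\|^2|\mathcal F]$. The chain rule and Lemma D.3 bound the total divergence by
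$$
N\eta^2\sum_o\mathbb E\max_a\|M_{o,a}\|^2\le\frac{Cn_1\lambda^2\log K}{K^2n}=Cc_0^2 .
$$
For small $c_0$, Pinsker's inequality gives total variation at most $0.1$. ∎

### D.4 Proof of Lemma D.3

Fix a row $o$. Let $\mathcal D'$ consist of all other rows, together with their values of $a^\star$. By Jensen's inequality, revealing these values can only increase the quantity to be bounded.

Let $W,W'$ be independent draws from the law of $W_o$ given $\mathcal D'$. They are built from two posterior draws $\nu,\nu'$ and fresh uniform signs $\mu,\mu'$. Put
$$
C_t=\frac1m\sum_u\nu_{t,u}\nu'_{t,u},\qquad Z=m\sum_tC_t^2,\qquad q=\langle W,W'\rangle=\frac1r\sum_t\mu_t\mu_t'C_t .
$$

**Step 1: the other rows reveal little.** Let $\omega$ denote $\nu$ together with the signs of the other rows. Let $\mathcal L_\omega$ be the likelihood ratio of those rows against uniform data, and let $\mathcal L=\mathbb E_\omega\mathcal L_\omega$. Write $\mathbb E_0$ for expectation under uniform data.

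For independent prior draws $\omega,\omega'$, put $Y=\mathbb E_{\omega,\omega'}[\mathcal L_\omega\mathcal L_{\omega'}\mathbb 1\{Z>x\}]$. Since $Y\le\mathcal L^2$,
$$
\Pr(Z>x)=\mathbb E_0[Y/\mathcal L]\le\sqrt{\mathbb E_0Y}.
$$
Next, $\mathbb E_0[\mathcal L_\omega\mathcal L_{\omega'}]\le\exp\big(\lambda\sum_{\tilde o\ne o}\langle W_{\tilde o},W'_{\tilde o}\rangle\big)$. Its average over the row signs is at most $\exp(n_1\lambda^2Z/(rn))\le e^{Z/8}$, because $r=K^2$.

Under the prior, the variables $\sqrt m\,C_t$ are independent and $1$-sub-Gaussian. Hence the prior mean of $e^{Z/4}$ is at most $2^{r/2}$. It follows that
$$
\Pr(Z>x)\le2^{r/4}e^{-x/16}.
$$

Given $(C_t)$, the variable $q$ is symmetric and sub-Gaussian with variance proxy $2Z/(rn)$. Therefore $\mathbb Eq^2\le C/n$ and $\mathbb Eq^8\le C/n^4$. Since $n_1\ge Cr$, also $\mathbb Ee^{4\lambda|q|}\le2\,\mathbb Ee^{2Z/n_1}\le C$. By Cauchy–Schwarz,
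$$
\mathbb Eq^2\le C/n,\qquad\mathbb E\big[q^4e^{2\lambda|q|}\big]\le C/n^2. \tag{16}
$$

**Step 2: the row itself.** Condition on $\mathcal D'$. For the entries $y_1,\dots,y_N$ of cell $(o,a)$, put
$$
\Lambda_a=\mathbb E_W\prod_i(1+\eta W(y_i)),\qquad G_a=\mathbb E_W\Big[W\prod_i(1+\eta W(y_i))\Big],\qquad\bar\Lambda=\frac1K\sum_a\Lambda_a .
$$
The row has density $\bar\Lambda$ relative to uniform data. Also $M_{o,a}=G_a/(K\bar\Lambda)$, and this has norm at most one. Thus
$$
\mathbb E\big[\max_a\|M_{o,a}\|^2\,\big|\,\mathcal D'\big]\le\frac4{K^2}\,\mathbb E_0\max_a\|G_a\|^2+\mathbb P_0(\bar\Lambda<1/4). \tag{17}
$$

Under uniform data, the $\Lambda_a$ are independent with mean one. By the symmetry of $q$, their variance is
$$
\mathbb E[(1+\eta^2q)^N-1\mid\mathcal D']\le\mathbb E[\lambda^2q^2e^{\lambda|q|}\mid\mathcal D'].
$$
If $\bar\Lambda<1/4$, then at least two of them are below $1/2$. By Chebyshev's inequality, Jensen's inequality and (16), the last term of (17) has mean at most $CK^2\lambda^4/n^2$.

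Now expand the product in $G_a$. Terms with different index sets are orthogonal under uniform data. A term with $j$ factors has mean squared norm $\eta^{2j}\,\mathbb E[q^{j+1}|\mathcal D']$, which vanishes for even $j$. Averaged over $\mathcal D'$, the terms with $j\ge3$ contribute at most $\mathbb E[\lambda^3q^4e^{\lambda|q|}]\le C\lambda^3/n^2$ for each $a$.

The terms with $j=1$ form a sum of independent centered vectors of norm at most $\eta$, with total variance $v=\lambda\,\mathbb E[q^2|\mathcal D']$. By Bernstein's inequality in Hilbert space (Pinelis, 1994), the norm of this sum exceeds $x$ with probability at most $2\exp(-cx^2/(v+\eta x))$. The maximum of its square over the $K$ actions therefore has mean at most $C(v\log K+\eta^2\log^2K)$.

Averaging (17) over $\mathcal D'$ gives
$$
\mathbb E\max_a\|M_{o,a}\|^2\le\frac C{K^2}\Big(\frac{\lambda\log K}n+\frac{\lambda\log^2K}{N}+\frac{K\lambda^3}{n^2}\Big)+\frac{CK^2\lambda^4}{n^2}.
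$$
The assumptions $O\ge CS^4$ and $T\ge(O/\alpha)^C$ imply $n\ge\max\{K\lambda^2,K^4\lambda^3\}$ and $N\ge n\log K$. So the first term dominates, which proves the lemma. ∎
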